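# Learning Horn Clauses Whose Determinate Order Depends on the Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

The θ–subsumption algorithm of Kietz and Lübbe (1994) chooses a determinate order of the literals separately for each example. Classical learnability results for determinate clauses require one order for all examples. We ask what this freedom costs a learner. We consider nonrecursive function–free clauses over $m$ predicate symbols, with fixed bounds on arity, determinate depth and the number of literals in a local. The order and the split into locals may change between positive examples, and negative examples are unrestricted. We give a predictor that makes $m^{O(\log m)}$ mistakes and runs in quasi–polynomial time, whatever the size of the target. Its hypotheses are not clauses. We then show that a bound independent of the target's size must be at least $m^{\Omega(\log m/\log\log m)}$, already for depth one, arity two and no locals. With a common order, the bound is polynomial. Whether a learner can be polynomial in $m$ and the target's size together remains open.

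## 1 INTRODUCTION

A clause $D$ θ–subsumes a clause $C$, written $D\vdash_\theta C$, if $D\theta\subseteq C$ for some substitution $\theta$. In Inductive Logic Programming (ILP), this relation decides whether a hypothesis covers an example. We study its learnability in the mistake–bound model (Littlestone, 1988).

**Definition 1 (Prediction Problem)** *The learner is given $m\ge2$ predicate symbols of arity at most $j$. One of them is the head predicate and occurs in no body. The* target *is an unknown Horn clause $D$ without constants or function symbols. An* example *is a ground function–free Horn clause $C$. It is positive if $D\vdash_\theta C$ and negative otherwise. The learner receives examples one at a time, predicts each label, and is then told the correct one.*

Since the head predicate is reserved, we treat a clause as a set of atoms that includes its head.

Determinacy (Muggleton and Feng, 1990) helps both testing and learning. It asks for an order of the literals in which each has at most one match, given the earlier bindings. At fixed depth and arity, determinate clauses reduce to conjunctions of $m^{O(1)}$ Boolean features (Džeroski et al., 1992; Cohen, 1995, Theorem 1). They can therefore be predicted with $m^{O(1)}$ mistakes, however large the target is. Polynomial results are also known for $k$–local clauses and for determinate $k$–local clauses (Cohen, 1993b, 1994).

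Kietz and Lübbe (1994) observed that testing does not need a common order. Their algorithm matches whichever literal has a unique match in the current example, and then splits the remaining literals into independent locals. They proposed it as a step towards a learner.

To our knowledge, the learnability of this larger class has not been examined. The usual reduction to Boolean features fails, because it identifies a variable with the single way in which it gets bound. We show that the best mistake bound independent of $|D|$ is quasi–polynomial, and we determine its exponent up to a factor $O(\log\log m)$.

## 2 LETTING THE ORDER DEPEND ON THE EXAMPLE

We measure depth by performing the deterministic matches in rounds.

**Definition 2** *Let $D\theta\subseteq C$, and let $V_0=\emptyset$. To obtain $V_{r+1}$, replace the variables of $V_r$ by their $\theta$–values in each literal of $D$. Add to $V_r$ the variables of every literal that then matches exactly one atom of $C$.*

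*Consider the literals with a variable outside $V_i$, and join two of them if they share such a variable. The connected components are the* locals. *We write $D\vdash_{i,k}C$ if $D\vdash_\theta C$ and every local has at most $k$ literals. An example is* admissible *if it is negative or satisfies $D\vdash_{i,k}C$.*

By induction on $r$, neither $V_r$ nor the values of its variables depend on the choice of $\theta$. For $k=0$ the definition requires every variable to be bound after $i$ rounds. Thus Kietz and Lübbe's relation $D\vdash_{\theta DET}C$ holds exactly when $D\vdash_{i,0}C$ for some $i$.

**Example 1** *Let*

$$
\begin{aligned}
D &= h(X)\leftarrow p(X,Y),\,q(X,Y),\\
C_1 &= h(o)\leftarrow p(o,1),\,q(o,1),\,q(o,2),\\
C_2 &= h(o)\leftarrow p(o,1),\,p(o,2),\,q(o,1).
\end{aligned}
$$

*Then $D\vdash_{1,0}C_1$ and $D\vdash_{1,0}C_2$. The variable $Y$ is bound by $p$ in $C_1$ and by $q$ in $C_2$. No single order is determinate for both examples.*

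Nothing is assumed about negative examples. Deterministic matching may get stuck on them without finding a contradiction.

## 3 MAKING PREDICTION QUASI–POLYNOMIAL

**Theorem 1** *Fix $i,j\ge1$ and $k\ge0$. There is a deterministic algorithm that, for every target and every sequence of admissible examples, makes at most $m^{O(\log m)}$ mistakes. It never errs on a negative example, and it spends time $m^{O(\log m)}|C|^{O(1)}$ on an example $C$. The implied constants depend only on $i$, $j$ and $k$.*

The proof has three steps. We first describe the ways in which a variable can be bound. We then show how to locate its value without knowing which way is available. Finally we check the literals of the target by tests of constant size.

### 3.1 A VARIABLE HAS POLYNOMIALLY MANY NAMES

**Definition 3** *There are no names of depth $0$. A* name *of depth at most $r+1$ is an expression $t=(p;s_1,\dots,s_a;l)$. Here $p$ has arity $a$, we have $1\le l\le a$, and each $s_u$ is either a name of depth at most $r$ or one of $j$ blanks.*

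*Suppose all names among the $s_u$ are defined in $C$. Form a pattern from $p(s_1,\dots,s_a)$ by replacing these names by their values and reading the blanks as variables. If the pattern matches exactly one atom of $C$, then $t$ is* defined *in $C$, and its value $t(C)$ is the $l$–th argument of that atom.*

*The name $t$* belongs to *a variable $Y$ of $D$ if $D$ has a literal $p(Y_1,\dots,Y_a)$ such that $Y_l=Y$, each name $s_u$ belongs to $Y_u$, and positions with the same blank hold the same variable.*

Let $T$ be the set of names of depth at most $i$, and let $n=|T|$. The number $n_r$ of names of depth at most $r$ satisfies $n_{r+1}\le mj(n_r+j)^j$, so $n=m^{O(1)}$. Let $S(Y)\subseteq T$ consist of the names that belong to $Y$. The learner knows $T$, but not the sets $S(Y)$.

**Lemma 2** *Let $D\theta\subseteq C$.*

*(a) If $t\in S(Y)$ is defined in $C$, then $t(C)=Y\theta$.*

*(b) If $Y\in V_i$, then some $t\in S(Y)$ is defined in $C$.*

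**Proof:**
For (a), use induction on the depth of $t$. Let $L$ be a literal witnessing that $t$ belongs to $Y$. By the induction hypothesis, $L\theta$ is an instance of the pattern of $t$. It lies in $C$, so it is the unique match.

For (b), we show by induction that every $Y\in V_r$ has a defined name of depth at most $r$. Suppose $Y$ enters $V_{r+1}$ through the literal $L$. Replace each variable of $L$ in $V_r$ by such a name, and give each other variable its own blank. The resulting pattern has exactly one match by definition 2. Take for $l$ a position of $Y$. □

The learner will maintain a graph $G$ on $T$. An edge expresses the conjecture that two names never have different values in a positive example.

We call $G$ *safe* if every $S(Y)$ is a clique. We call an example *coherent* with $G$ if any two adjacent names that are both defined in it have the same value. The complete graph is safe. By lemma 2(a), a graph stays safe when we delete an edge whose ends have different values in a positive example.

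### 3.2 LOGARITHMICALLY MANY NAMES LOCATE ITS VALUE

There may be exponentially many candidates for $S(Y)$, so we cannot list them. We replace them by short descriptions, each of which works on some of the examples.

Fix $G$. Let $\Gamma(t)$ consist of $t$ and its neighbours, and put $\ell=\lceil\log_{3/2}(n+1)\rceil$.

**Definition 4** *A* selector *$\rho=(A,P)$ consists of a set $A$ of at most $\ell$ names and a set $P$ of at most $\ell$ pairs of names. It determines the sets*

$$
W=\Big(T\cap\bigcap_{t\in A}\Gamma(t)\Big)\setminus\bigcup_{(t,t')\in P}\big(\Gamma(t)\cap\Gamma(t')\big),
$$

$$
H=\{t\in W:\ |\Gamma(t)\cap W|>\tfrac23|W|\}.
$$

*The selector* fits *$Y$ if $A\subseteq S(Y)$ and $S(Y)\cap W\subseteq H$.*

*It* applies *to $C$ if each pair in $P$ consists of two names defined in $C$ with different values, and all members of $H$ that are defined in $C$ have the same value. If at least one member of $H$ is defined, we denote this value by $\rho(C)$.*

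For fixed $G$, fitting depends only on the target, and applying depends only on the example.

**Lemma 3** *Let $G$ be safe.*

*(a) For every variable $Y$ of $D$ and every example $C$, some selector fits $Y$ and applies to $C$.*

*(b) Let $C$ be coherent, $D\theta\subseteq C$ and $Y\in V_i$. If $\rho$ fits $Y$ and applies to $C$, then $\rho(C)$ exists and equals $Y\theta$.*

**Proof:**
(a) Start with $A=P=\emptyset$. Throughout, we keep $A\subseteq S(Y)$, and we put into $P$ only pairs with different values in $C$.

If the current selector does not fit $Y$, there is a name $t\in(S(Y)\cap W)\setminus H$. Add it to $A$. This replaces $W$ by $W\cap\Gamma(t)$, which has size at most $\frac23|W|$.

If the selector fits but does not apply, there are $t,t'\in H$ with different values in $C$. Add this pair to $P$. This replaces $W$ by $(W\setminus\Gamma(t))\cup(W\setminus\Gamma(t'))$. Each of the two sets has size less than $\frac13|W|$.

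Either step requires $W\neq\emptyset$, and $(2/3)^\ell n<1$. So the process stops after at most $\ell$ steps.

(b) By lemma 2, some $t\in S(Y)$ is defined in $C$ with value $Y\theta$. Since $A\subseteq S(Y)$ and $S(Y)$ is a clique, $t\in\Gamma(t')$ for all $t'\in A$. If $t\in\Gamma(t')\cap\Gamma(t'')$ for a pair in $P$, coherence would give $t'(C)=t(C)=t''(C)$, although $\rho$ applies to $C$. Hence $t\in S(Y)\cap W\subseteq H$, and $\rho(C)=t(C)$. □

The shrinking argument in (a) adapts the communication protocols of Aho et al. (1983) and of Yannakakis (1991) for cliques and independent sets. Here the two parties are a variable of the target and an example, and the graph has to be learned.

### 3.3 SMALL TESTS IMPLY θ–SUBSUMPTION

Define constants by

$$
b_0=0,\qquad b_{r+1}=k+jk\,b_r,\qquad K_0=k\,b_i,\qquad K=(k+1)(1+jK_0).
$$

**Definition 5** *A* test *consists of a set $E$ of at most $K$ atoms whose arguments are variables, selectors $\rho_Y$ attached to some variables $Y$ of $E$, and a set $Q$ of other variables of $E$. Tests are identified up to renaming of variables.*

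*An example $C$* passes *the test if one of its selectors does not apply to $C$.*

*If they all apply, a* solution *is a substitution $\eta$ with $E\eta\subseteq C$ and $Y\eta=\rho_Y(C)$ for every attached selector. In particular, these values must exist. Then $C$ passes if there is a solution and, in case $Q\ne\emptyset$, some variable of $Q$ has the same value in all solutions.*

*A test is* valid *if it is passed by every coherent example $C$ with $D\vdash_{i,k}C$.*

**Lemma 4** *Let $G$ be safe. If an arbitrary example $C$ passes all valid tests, then $D\vdash_\theta C$.*

**Proof:**
Call a variable *heavy* if it occurs in more than $k$ literals of $D$, and *light* otherwise. For every heavy $Y$, use lemma 3(a) to choose a selector $\rho_Y$ that fits $Y$ and applies to $C$.

Let $E\subseteq D$ have at most $K$ literals, and let $Q$ be a set of its light variables. Write $[E,Q]$ for the test that attaches $\rho_Y$ to each heavy variable of $E$. All its selectors apply to $C$.

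*Step 1: every test $[E,\emptyset]$ is valid.* Let $C'$ be coherent, with $D\vdash_{i,k}C'$ and $D\theta\subseteq C'$. We may suppose that the selectors of the test apply to $C'$. In this proof the sets $V_r$ always refer to such a $C'$.

Every heavy variable lies in $V_i$, since otherwise its literals would lie in a local with more than $k$ members. By lemma 3(b), $\theta$ is a solution, and every solution agrees with $\theta$ on the heavy variables of $E$.

*Step 2: a small neighbourhood forces a bound light variable.* For light $Y$, let $B_0(Y)=\emptyset$. Let $B_{r+1}(Y)$ consist of the literals containing $Y$, together with $B_r(Z)$ for all light variables $Z$ in those literals. Then $|B_r(Y)|\le b_r$ and $B_r(Y)\subseteq B_{r+1}(Y)$.

Take $C'$ as in step 1. We claim that if $Y\in V_r$ is light and $B_r(Y)\subseteq E$, then every solution $\eta$ in $C'$ has $Y\eta=Y\theta$. The claim is empty for $r=0$.

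Suppose $Y$ enters $V_{r+1}$ through $L$, and $B_{r+1}(Y)\subseteq E$. Then $L\in E$. By step 1 and induction, $\eta$ agrees with $\theta$ on the variables of $L$ in $V_r$. With these values $L$ has only one match, so $L\eta=L\theta$. This proves the claim.

*Step 3: $D$ splits into small parts in $C$.* By step 1, every $[E,\emptyset]$ has a solution in $C$. Call a light variable $Y$ *fixed* if it occurs in some $E_Y\subseteq D$, with $|E_Y|\le K_0$, such that all solutions of $[E_Y,\emptyset]$ in $C$ give $Y$ the same value $c_Y$. Choose one such $E_Y$ for each fixed variable. Call the other light variables *free*.

Join two literals of $D$ if they share a free variable. We claim that each component has at most $\max(k,1)$ literals. For $k=0$ this holds because there are no light variables.

For $k\ge1$, a larger component would contain $k+1$ literals connected through a nonempty set $Q$ of at most $k$ free variables. Put $E=\bigcup_{Y\in Q}B_i(Y)$, so that $|E|\le K_0$. For every $C'$ as in step 1, some member of $Q$ lies in $V_i$, since otherwise the $k+1$ literals would lie in one local. By step 2, $[E,Q]$ is valid. Thus $C$ passes it, and some member of $Q$ is fixed. This contradicts the choice of $Q$.

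*Step 4: the parts can be combined.* Given a component $M$, let $E$ be the union of $M$ and the sets $E_Y$ for its fixed variables. Then $|E|\le K$, so $[E,\emptyset]$ has a solution in $C$. It maps each heavy variable $Y$ of $M$ to $\rho_Y(C)$ and each fixed variable $Y$ of $M$ to $c_Y$. Restrict it to the variables of $M$.

Different components share only heavy and fixed variables. The restrictions therefore combine into a substitution that maps $D$ into $C$. □

**Algorithm 1**

```
G    := the complete graph on T
Live := all tests
for each example C:
    predict "positive" iff C passes every test in Live (relative to G)
    if the prediction was wrong:
        if C is coherent with G:
            delete from Live the tests that C fails
        else:
            delete from G the edges whose ends have different values in C
            Live := all tests
```

**Proof of theorem 1:**
We maintain the invariant that $G$ is safe and that `Live` contains all tests valid for $G$. It holds initially. While it holds, lemma 4 shows that every positive prediction is correct. So a mistake can occur only on a positive example $C$, and admissibility gives $D\vdash_{i,k}C$.

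If $C$ is coherent, at least one test is deleted, and no deleted test is valid. Otherwise at least one edge is deleted, $G$ stays safe, and all tests are restored. Both updates preserve the invariant.

If there are $\tau$ tests, the number of mistakes is thus at most $(n^2+1)(\tau+1)$. There are at most $\sigma=(n+1)^\ell(n^2+1)^\ell$ selectors. A test has at most $jK$ variables, so

$$
\tau\le\big(m(jK)^j+1\big)^K(\sigma+2)^{jK}=m^{O(\log m)}.
$$

Each name and each selector can be evaluated in time polynomial in $m$ and $|C|$. The solutions of a test are found by trying at most $|C|^K$ assignments of atoms of $C$ to its atoms. This gives the time bound. □

**Corollary 5** *Fix $i,j,k$. Under any distribution on admissible examples, $m^{O(\log m)}\varepsilon^{-1}\log(2/\delta)$ random examples suffice to find, with probability at least $1-\delta$, a predictor of error at most $\varepsilon$.*

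**Proof:**
We use the standard conversion (Angluin, 1988). Let $M$ be the mistake bound. Stop as soon as one hypothesis is correct on $\lceil\varepsilon^{-1}\ln((M+1)/\delta)\rceil$ consecutive examples. At most $M+1$ hypotheses occur. Each one with error above $\varepsilon$ survives this long with probability at most $\delta/(M+1)$. □

The classical determinate case is simpler for the following reason. With a common order, each variable has one name that is defined in every positive example. It then suffices to test atoms $p(t_1(C),\dots,t_a(C))$, and there are only $m^{O(1)}$ of these tests.

## 4 RULING OUT BOUNDS POLYNOMIAL IN THE NUMBER OF PREDICATES

We now show that no other algorithm can restore the classical bound.

**Theorem 6** *For every sufficiently large $m$, there is a set $\mathcal C$ of $m^{\Omega(\log m/\log\log m)}$ examples, each of size $O(m\log^2m)$, over $m$ predicates of arity at most two, with the following property. Every labelling of $\mathcal C$ is produced by a target for which all examples in $\mathcal C$ are admissible with $i=1$ and $k=0$.*

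Both the examples and the body variables of the targets will be indexed by bit strings. In example $b$, the variable indexed by $a$ must be mapped to a position at which $a$ and $b$ differ. This is possible exactly when $a\neq b$. The difficulty is to bind the variable deterministically with few predicates, since all literals that bind it must agree on the position.

### 4.1 A NONZERO POSITION CAN BE SELECTED WITH FEW EQUATIONS

**Definition 6** *A function on the nonzero vectors of a space over $\mathbb F_2$ has* cost at most $c$ *if its domain is the union of at most $2^c$ affine subspaces, each given by at most $c$ linear equations, on each of which the function is constant. The subspaces may overlap.*

For $d=2^e$, put $\kappa(d)=\sqrt{d(e+1)}$.

**Lemma 7** *There is a function $g$ of cost $O(\kappa(d))$ on the nonzero pairs $(x,y)\in\mathbb F_2^d\times\mathbb F_2^d$, with values* left *and* right, *such that the selected half is always nonzero.*

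**Proof:**
Put

$$
u=\max\Big(e+1,\ \Big\lceil\sqrt{d/(e+1)}\Big\rceil\Big),\qquad s=\lceil d/u\rceil.
$$

Both $s$ and $u(e+1)$ are $O(\kappa(d))$.

Take the complete binary tree with leaves $1,\dots,d$. Assign distinct elements $\alpha_v$ of the field $\mathbb F_{2^u}$ to its $2d-1$ nodes. Cut $x$ into $s$ blocks of $u$ bits, padding with zeros, and read the blocks as the coefficients of a polynomial $f_x$ of degree less than $s$. This is a Reed–Solomon encoding. Each map $x\mapsto f_x(\alpha_v)$ is $\mathbb F_2$–linear.

Call a node *open* if $f_x(\alpha_v)=0$ for every $v$ on the path from the root to that node, including both ends. Define $g(x,y)$ to be *right* if some open leaf $t$ has $y_t=1$, and *left* otherwise.

If the value is *right*, then $y\ne0$. If $x=0$, all leaves are open and $y\ne0$, so the value is *right*. Hence the selected half is nonzero.

The pairs with value *right* form the union of $d$ affine subspaces. The one for leaf $t$ is given by $y_t=1$ and the $u(e+1)$ equations saying that $t$ is open.

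To cover the other pairs, we need to certify that field elements are nonzero. There is a family $\Lambda$ of at most $2^sus$ sequences $(\lambda_1,\dots,\lambda_s)$ of linear maps $\mathbb F_{2^u}\to\mathbb F_2$ with the following property: for all nonzero $w_1,\dots,w_s$, some sequence has $\lambda_r(w_r)=1$ for every $r$. Indeed, a random sequence succeeds with probability $2^{-s}$. So $2^sus$ independent sequences all fail with probability at most $\exp(-us)$, and there are fewer than $2^{us}$ tuples to consider.

Now let $Z$ be a set of fewer than $s$ nodes that is closed under taking parents. Its *boundary* consists of the nodes outside $Z$ whose parent is in $Z$, or of the root if $Z$ is empty. The boundary is nonempty and has at most $|Z|+1\le s$ nodes. List them as $v_1,v_2,\dots$ in a fixed order. A depth–first traversal describes $Z$ with one bit for each node of $Z$ and of its boundary, so there are at most $4^s$ such sets.

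For each $Z$ and each sequence in $\Lambda$, consider the at most $2s$ equations

$$
\lambda_r\big(f_x(\alpha_{v_r})\big)=1\quad\text{for each boundary node }v_r,
\qquad y_t=0\quad\text{for each leaf }t\in Z.
$$

Any solution has $x\neq0$. No leaf outside $Z$ is open, since its path contains a boundary node. Thus every solution has value *left*.

Conversely, suppose $g(x,y)$ is *left*. Then $x\neq0$, so $f_x$ has fewer than $s$ roots. Take for $Z$ the set of open nodes. We have $y_t=0$ at its leaves and $f_x(\alpha_v)\ne0$ on its boundary. Hence $(x,y)$ solves the equations for some sequence in $\Lambda$.

Altogether we have used at most $d+8^sus=2^{O(\kappa(d))}$ subspaces. □

**Lemma 8** *For every power of two $d$, there is a function $\chi_d:\mathbb F_2^d\setminus\{0\}\to\{1,\dots,d\}$ of cost $O(\kappa(d))$ such that $z_{\chi_d(z)}=1$ for every $z\neq0$.*

**Proof:**
The case $d=1$ is trivial. Define

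$$
\chi_{2d}(x,y)=
\begin{cases}
\chi_d(x)&\text{if }g(x,y)\text{ is left},\\
d+\chi_d(y)&\text{if }g(x,y)\text{ is right}.
\end{cases}
$$

Combine each subspace for $g$ with each subspace for $\chi_d$, imposing the latter on the selected half. The resulting subspaces cover exactly the nonzero pairs, and $\chi_{2d}$ is constant on each. So the cost grows by $O(\kappa(d))$. Since $\kappa(2d)\ge\sqrt2\,\kappa(d)$, summing over all levels gives the claim. □

### 4.2 DEPTH ONE SUFFICES TO PRODUCE EVERY LABELLING

**Proof of theorem 6:**
Let $\chi=\chi_d$ have integer cost at most $c=O(\kappa(d))$. Write its nonempty subspaces as $U_r=\{z:M_rz=w_r\}$, where each matrix $M_r$ has $c$ rows. Let $\gamma_r$ be the value of $\chi$ on $U_r$.

We use a unary head predicate $h$ and two families of binary predicates. There is a predicate $p_{r,v}$ for each $r$ and each $v\in\mathbb F_2^c$. There is a predicate $q_{t,\beta}$ for each $t\in\{1,\dots,d\}$ and each $\beta\in\mathbb F_2$.

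For $b\in\mathbb F_2^d$, the example $C_b$ has constants $o,1,\dots,d$ and head $h(o)$. Its body is as follows.

- If $v+M_rb=w_r$, its only atom with predicate $p_{r,v}$ is $p_{r,v}(o,\gamma_r)$. Otherwise it contains $p_{r,v}(o,t)$ for all $t\in\{1,\dots,d\}$.
- It contains $q_{t,\beta}(o,t')$ for all $t,t'\in\{1,\dots,d\}$ and both values of $\beta$, except when $t'=t$ and $\beta=b_t$.

For $a\in\mathbb F_2^d$, introduce a variable $Y_a$ and the literals

$$
L_a=\{p_{r,M_ra}(X,Y_a):\text{all }r\}\ \cup\ \{q_{t,a_t}(X,Y_a):1\le t\le d\}.
$$

For $A\subseteq\mathbb F_2^d$, let $D_A$ have head $h(X)$ and body $\bigcup_{a\in A}L_a$.

Suppose $b\in A$. A subsuming substitution would map $Y_b$ to some $t\in\{1,\dots,d\}$. But $q_{t,b_t}(o,t)\notin C_b$. So $C_b$ is negative for $D_A$.

Suppose $b\notin A$. Map $X$ to $o$ and each $Y_a$ to $\chi(a+b)$. All $q$–literals are satisfied, because $a$ and $b$ differ at this position. If $a+b\notin U_r$, the literal $p_{r,M_ra}(X,Y_a)$ allows every position. If $a+b\in U_r$, it has exactly one match, and that match gives $Y_a$ the value $\gamma_r=\chi(a+b)$. So $C_b$ is positive.

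Moreover, every nonzero $a+b$ lies in some $U_r$. Thus every $Y_a$ is bound in the first round, as is $X$, and $D_A\vdash_{1,0}C_b$.

The clauses $D_A$ therefore produce all labellings of the $2^d$ examples. They use at most $4^c+2d+1=2^{O(\sqrt{d\log d})}$ predicates. Given a large $m$, we can choose a power of two $d=\Theta(\log^2m/\log\log m)$ for which this number is at most $m$. Each example has at most $md$ atoms. □

**Corollary 9** *Let $i\ge1$, $j\ge2$ and $k\ge0$. On admissible examples, every mistake bound that is independent of the target's size is $m^{\Omega(\log m/\log\log m)}$. The same holds for such bounds on the number of random examples, when $\varepsilon\le1/8$ and $\delta\le1/100$.*

**Proof:**
An adversary can present the members of $\mathcal C$ in turn and contradict every prediction. For random examples, a class that produces all labellings of $N\ge2$ points requires at least $(N-1)/(32\varepsilon)$ examples under some distribution on those points (Ehrenfeucht et al., 1989). □

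The targets $D_A$ may themselves have quasi–polynomial size. Corollary 9 thus does not exclude a learner that is polynomial in $m$ and $|D|$ together.

Selecting a canonical nonzero position was studied for bit queries by Goldwasser et al. (2021). Gavinsky (2024) notes that it takes linearly many deterministic parity queries and polylogarithmically many randomized ones. Lemma 8 concerns a different measure, namely error–free certificates.

In lemma 7, a one in $y$ counts only together with a pattern of zeros in the encoding of $x$. A similar device appears in Pabbaraju's (2026) unambiguous DNFs, which sharpen those of Balodis et al. (2021). Unambiguous certificates would not suffice here, however. Suppose exactly one literal bound $Y_a$ in $C_b$ whenever $a\neq b$, and none when $a=b$. The matrix with zero diagonal and ones elsewhere would then be a sum of $m$ matrices of rank at most one. It has full real rank, so we would get $2^d\le m$.

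## 5 EXAMINING THE RESTRICTIONS

Three aspects of theorem 1 deserve comment.

First, the depth must be bounded. Over a fixed finite set of predicates, path–shaped clauses produce all labellings of arbitrarily large sets of path–shaped examples (ten Cate et al., 2024, proof of Theorem 4.2). These subsumptions are deterministic. So at unbounded depth there is no mistake bound in terms of $m$ alone.

Second, we bound the number of literals in a local. Kietz and Lübbe also allow locals with few variables and many literals. To see why we exclude them, delete all $p$–predicates from the construction in section 4.2. The labels stay the same, and each local has one unbound variable. We obtain all labellings of $2^d$ examples with only $2d+1$ predicates, so the bound becomes exponential. This agrees with Cohen's (1993a) result that learning clauses with a bounded number of indeterminate variables is equivalent to learning DNF.

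Third, algorithm 1 does not return a clause. The following theorem uses the reduction of Haussler (1989) and Kietz (1993), as presented by ten Cate et al. (2024). We add only the observation that its solutions are determinate once the order may vary.

**Theorem 10** *It is NP–hard to distinguish samples labelled by a target for which all examples are admissible with $i=1$, $j=2$ and $k=0$ from samples that are consistent with no target at all.*

**Proof:**
Let $\varphi$ be a nonempty CNF over $x_1,\dots,x_r$. For each Boolean literal $l$ take a predicate $p_l$, and say that an object $c\neq o$ has label $l$ if $p_l(o,c)$ is in the example. All examples have head $h(o)$.

For each $u\le r$, a positive example has two objects. One has all labels except $x_u$, and the other has all labels except $\neg x_u$. The single negative example has one object for each clause of $\varphi$, with the labels that do not occur in that clause.

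Given a satisfying assignment, take the target with head $h(X)$ and body literals $p_l(X,Y)$ for all true $l$. It subsumes the positive examples and not the negative one. In the $u$–th positive example, whichever of $x_u$ and $\neg x_u$ is true binds $Y$ in the first round.

Conversely, consider any consistent target. Since it subsumes a positive example, no variable that occurs as a second argument also occurs as a first argument. Since it does not subsume the negative example, some variable has a set of labels contained in the labels of no object of that example. This set meets every clause of $\varphi$. By the positive examples, it contains no complementary pair. So $\varphi$ is satisfiable. □

## 6 CONCLUSION

Letting the determinate order depend on the example keeps subsumption testing polynomial, but it changes the cost of learning. At fixed depth, fixed arity $j\ge2$ and a fixed number of literals per local, the best mistake bound independent of the target's size lies between $m^{\Omega(\log m/\log\log m)}$ and $m^{O(\log m)}$. The upper bound is achieved in quasi–polynomial time, even when the locals vary between positive examples and the negative examples are arbitrary.

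Two questions remain open. One is whether the factor $\log\log m$ can be removed from the lower bound. The other is whether prediction is possible in time polynomial in $m$, the example size and $|D|$.
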